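# A Short Proof of Identifiability for Invariant Learning without Domain Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that relies on spurious features can fail when the data distribution shifts. Invariant learning guards against this, but usually needs environment labels. Tan et al. (2023) proposed TIVA, a minimax method that infers environments from features independent of the target. They proved that it identifies the invariant features when an approximation error is small and the penalty weight lies in a bounded interval. We give a shorter proof. For a fixed feature mask the game splits into two unrelated prediction problems, so its value can be computed exactly, and the theorem can be read off from the formula. This removes the error terms, one of the three assumptions, and the upper bound on the weight. It also determines all optimal masks, under a threshold that cannot be lowered.

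## 1. Introduction

Empirical risk minimization uses every correlation in the training data, including those that will not survive a change of environment. Invariant learning aims to keep the direct causes $\boldsymbol X_v$ of the target $Y$ and to discard the spurious features $\boldsymbol X_s$. Most methods tell the two apart by comparing labelled environments. TIVA (Tan et al., 2023) instead lets an adversary build environments from features that are independent of $Y$.

The guarantee for TIVA is Theorem 1 of that paper. Its proof bounds the objective three times, each time with an error depending on an accuracy $\epsilon$ and the penalty weight $\lambda$. A large weight is needed to exclude spurious features, but it also amplifies the error. An entropy gap $\gamma$ is therefore assumed, and three constraints on $\epsilon$ and $\lambda$ must be reconciled.

Is this balancing necessary? It is not. Under the same approximation assumption, the objective for a set $S$ of selected features is exactly

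$$H(Y\mid S)+\lambda\sup_E I(Y;E\mid S),$$

where $E$ ranges over the adversary's environments. At $S=\boldsymbol X_v$ this equals $H(Y\mid \boldsymbol X_v)$. For the weights in the original theorem, a wrong selection pushes one of the two nonnegative terms above that value by itself.

This note makes three contributions:

- It proves the theorem from one identity, with no error terms, no entropy gap and no compatibility check on the parameters.
- It replaces the interval for $\lambda$ by a single sharp lower bound.
- It covers the masks and interval endpoints that the original argument leaves out, and lists all minimizers.

Section 2 credits earlier work. Section 3 gives the setting, the identity and the results, Section 4 gives an example, and Section 5 concludes. The entire proof consists of Lemma 1 and Appendix A.1. Appendix A.2 is an optional extension to a fixed approximation error.

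## 2. Related Work

Invariance across given environments underlies invariant causal prediction (Peters et al., 2016) and invariant risk minimization (Arjovsky et al., 2019). EIIL (Creager et al., 2021) and HRM (Liu et al., 2021) infer environments from the data, while ZIN (Lin et al., 2022) infers them from auxiliary variables chosen by the user. The theorem of Tan et al. (2023) adapts Theorem 2 of ZIN and inherits its constants. We know of no other proof of it.

We keep three things from that proof: the comparison of each mask with $\boldsymbol X_v$, the lower bound on the penalty of a spurious feature, and the observation that features independent of $Y$ are non-descendants of $Y$. All three are proved again below.

The tools that shorten the argument also have precedents. Solving for the inner player of an adversarial objective is familiar from Goodfellow et al. (2014). The closest instance is Chang et al. (2020, Section 3.3), who express the two optimal losses as conditional entropies when the environment is given; see also Li et al. (2021). Our Lemma 1 is that calculation with an adversarial environment. Nguyen and Sabuncu (2024) show, for squared error, that a set of non-descendants predicts $Y$ as well as its parents exactly when it contains them. We use the entropy analogue. Identification for all weights above a threshold appears in Fan et al. (2023), for linear models with known environments.

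## 3. Method

### 3.1. Preliminaries

We work in the feature selection setting of Tan et al. (2023, Section 3.3), with population risks as in their proof. The finitely many features form three disjoint groups, $\boldsymbol X=[\boldsymbol X_v,\boldsymbol X_s,\boldsymbol X_z]$. The label $Y$ is discrete with $H(Y)<\infty$, and $\ell$ is the cross-entropy loss. Other losses are treated in Corollary 2.

The data come from an acyclic structural causal model, possibly with hidden nodes, in which $\boldsymbol X_v$ is the set of parents of $Y$. The group $\boldsymbol X_z$ is irrelevant to prediction, in either of the two senses that appear in their paper: $Y\perp \boldsymbol X_z\mid \boldsymbol X_v$ or $Y\perp \boldsymbol X_z$.

The distribution is Markov and faithful to the graph. These are hypotheses of the original result too, where they enter through its Lemma 1. We need only the following instances of the two definitions.

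- **(M)** Given $\boldsymbol X_v$, the label $Y$ is independent of its non-descendants.
- **(F)** If a path without colliders joins $Y$ to a feature $X_i$ and avoids a set of features $W$, then $Y\not\perp X_i\mid W$.

We identify a mask with the set $S\subseteq\boldsymbol X$ that it selects. Masks range over an arbitrary family $\mathcal M$ with $\boldsymbol X_v\in\mathcal M$, for example the family of all masks.

### 3.2. The TIVA Objective

The adversary chooses a mask $u$ with $u(\boldsymbol X)\perp Y$ and a map $v$ into probability vectors on $\{1,\dots,K\}$. Put $\rho=v\circ u$. Using independent noise, draw an index $E$ with

$$P(E=k\mid \boldsymbol X,Y)=\rho^{(k)}(\boldsymbol X).$$

We call such an $E$ *feasible*. Conditioning on a soft partition means conditioning on $E$, which matches the convention of Lin et al. (2022).

Classifiers belong to a class $\mathcal F$ and have finite risk. Define

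$$\mathcal R(w,S)=\mathbb E[\ell(w(S),Y)],\qquad \mathcal R^k(w,S)=\mathbb E[\rho^{(k)}(\boldsymbol X)\,\ell(w(S),Y)].$$

For $\lambda\ge0$, TIVA minimizes over $S\in\mathcal M$ the quantity

$$\hat{\mathcal L}(S)=\inf_{w}\ \sup_{E,\,w_1,\dots,w_K}\Big\{\mathcal R(w,S)+\lambda\sum_{k=1}^K\big[\mathcal R^k(w,S)-\mathcal R^k(w_k,S)\big]\Big\}. \tag{1}$$

Here and below, $E$ ranges over feasible indices.

### 3.3. Theoretical Analysis

#### 3.3.1. What Is Assumed?

The hypotheses are those of the original theorem, written with $I(Y;E\mid S)=H(Y\mid S)-H(Y\mid S,E)$. The constants $C,\delta,\gamma$ are positive.

**Condition 1** (Detectable Spurious Features). *There is a set of features $\boldsymbol X_\perp$ independent of $Y$ such that each spurious feature $X_s^j$ admits an index $E_j$, drawn from some $v(\boldsymbol X_\perp)$, with $I(Y;E_j\mid X_s^j)\ge C$.*

**Assumption 1.** *For every $S\in\mathcal M$, feasible $E$ and $\epsilon>0$, there are $w,w_1,\dots,w_K\in\mathcal F$ with*

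$$\mathcal R(w,S)\le H(Y\mid S)+\epsilon,\qquad \sum_k\mathcal R^k(w_k,S)\le H(Y\mid S,E)+\epsilon .$$

**Assumption 2.** *If $S\in\mathcal M$ contains $X_s^j$, then $I(Y;E_j\mid S)\ge\delta\, I(Y;E_j\mid X_s^j)$.*

**Assumption 3.** *If $S\subsetneq\boldsymbol X_v$, then $H(Y\mid S)\ge H(Y\mid\boldsymbol X_v)+\gamma$.*

Section 3.3.3 compares Assumptions 1 and 2 with their printed wording. Our main proof does not use Assumption 3.

#### 3.3.2. How Is the Game Solved?

**Lemma 1.** *Under Assumption 1, every $S\in\mathcal M$ satisfies*

$$\hat{\mathcal L}(S)=H(Y\mid S)+\lambda\sup_E I(Y;E\mid S). \tag{2}$$

*Proof.* The weights $\rho^{(k)}$ sum to one, so the expression in braces in (1) equals

$$(1+\lambda)\,\mathbb E[\ell(w(S),Y)]-\lambda\,\mathbb E[\ell(w_E(S),Y)].$$

The learner controls only the first expectation, and the adversary only the second. Cross-entropy is at least conditional entropy, so by Assumption 1 their infima are $H(Y\mid S)$ and $\inf_E H(Y\mid S,E)$. Substituting gives (2). □

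Let

$$\Delta=H(Y\mid\boldsymbol X_v)-\min_{S\in\mathcal M}H(Y\mid S)$$

be the most that a mask can gain in training risk over $\boldsymbol X_v$. Then $0\le\Delta\le H(Y)$.

**Theorem 1** (Optimal Masks). *Suppose that Condition 1 and Assumptions 1–2 hold, and that $\lambda\delta C>\Delta$. Then $S\in\mathcal M$ minimizes $\hat{\mathcal L}$ if and only if it contains every invariant feature and no spurious feature.*

**Corollary 1** (Theorem 1 of Tan et al., 2023). *Suppose that Condition 1 and Assumptions 1–3 hold, and that*

$$0<\epsilon<\frac{C\gamma\delta}{4\gamma+2C\delta H(Y)},\qquad \lambda\in\Big[\frac{H(Y)+\delta C/2}{\delta C-4\epsilon}-\frac12,\ \frac{\gamma}{4\epsilon}-\frac12\Big]. \tag{3}$$

*Then every minimizer of $\hat{\mathcal L}$ selects all invariant features and no spurious feature. Moreover, $\hat{\mathcal L}(\boldsymbol X_v)<\hat{\mathcal L}(S)$ for every other $S\in\mathcal M$ contained in $[\boldsymbol X_v,\boldsymbol X_s]$.*

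Both are proved in Appendix A.1. The original Assumption 1 is stated for every $\epsilon>0$, as ours is. One may prefer to regard the $\epsilon$ in (3) as a fixed error, and the same identity handles that reading.

**Corollary 2** (Fixed Error). *Suppose that the masks in $\mathcal M$ avoid $\boldsymbol X_z$, or that $Y\perp\boldsymbol X_z$. Then Corollary 1 remains true if Assumption 1 holds only for the $\epsilon$ in (3). This also holds for any nonnegative loss, with $H(Y\mid\cdot)$ read as the Bayes risk and $H(Y)<\infty$.*

#### 3.3.3. When Do the Hypotheses Hold?

**Remark 1** (The family of masks). The printed Assumption 2 ranges over all sets of features, so it implies ours for every $\mathcal M$. Taken literally, it is degenerate. Since $I(Y;E_j\mid\boldsymbol X)=0$, the full mask gives $0\ge\delta C$ unless there are no spurious features.

We do not use this as a shortcut. An arbitrary $\mathcal M$ covers the literal statement, and also the substantive case where masks range over subsets of $[\boldsymbol X_v,\boldsymbol X_s]$, as in ZIN. In that case $\boldsymbol X_v$ is the unique minimizer. Masks that add features of $\boldsymbol X_z$ to $\boldsymbol X_v$ tie with it, so they cannot be excluded. The original proof does not consider them. For every competing mask that it does consider, Theorem 1 gives a strict inequality.

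**Remark 2** (Approximation within environments). The printed Assumption 1 displays only the first of our two inequalities. The original proof applies the second to $E_j$ in the lower bound of its Step 1, and Section 4 shows that it cannot be omitted.

We need no more than that proof does. The first inequality alone places $\hat{\mathcal L}(S)$ between $H(Y\mid S)$ and the right side of (2). The second, for $E_j$, gives $\hat{\mathcal L}(S)\ge H(Y\mid S)+\lambda I(Y;E_j\mid S)$. These are the only consequences of (2) used in Appendix A.1.

## 4. Example

Consider the graph

$$X_v\to Y\to X_s\leftarrow X_z$$

with all variables in $\{1,2\}$. Choose a faithful distribution. One exists because, for a given directed acyclic graph on binary variables, Lebesgue-almost every choice of conditional probability tables is faithful (Meek, 1995). Let $K=2$, allow all maps $v$ and all finite-risk classifiers, and let $\mathcal M$ consist of the subsets of $\{X_v,X_s\}$.

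**The hypotheses hold.** Take $\boldsymbol X_\perp=E_1=X_z$, and define $C$ and $\delta$ by

$$C=I(Y;X_z\mid X_s),\qquad \delta C=I(Y;X_z\mid X_v,X_s).$$

Both are positive by faithfulness. Since $X_v\perp X_z\mid (Y,X_s)$, the chain rule gives $C=I(X_v,Y;X_z\mid X_s)\ge\delta C$. Thus Condition 1 and Assumption 2 hold. Assumption 1 holds because the classifiers are unrestricted.

**The threshold is sharp.** A feasible $u$ selects at most $X_z$. By (2) and data processing,

$$\hat{\mathcal L}(\{X_v,X_s\})-\hat{\mathcal L}(\{X_v\})=\lambda\delta C-\Delta,\qquad \Delta=I(Y;X_s\mid X_v)>0 .$$

The conclusion of Theorem 1 therefore fails whenever $\lambda\delta C\le\Delta$.

**Approximation on the pooled data is not enough.** Encode a masked feature by $0$. Let $\mathcal F$ contain just one function, which returns the law of $Y$ given the nonzero coordinates. The first inequality of Assumption 1 holds, but the penalty in (1) vanishes identically. Hence $\{X_v,X_s\}$ beats $\{X_v\}$ for every $\lambda$.

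## 5. Conclusion and Discussion

The identifiability of TIVA reduces to one comparison: the penalty $\lambda\delta C$ for using a spurious feature must exceed the training gain $\Delta$. The entropy gap and the upper bound on $\lambda$ are needed only when the classifiers have a fixed approximation error. Like the original theorem, our results concern population risks and feature masks. They do not address finite samples, learned representations, or the surrogate algorithm used to train TIVA.

## A. Proofs

### A.1. Identifiability

*Proof of Theorem 1.* A directed path starting at $Y$ avoids $\boldsymbol X_v$, by acyclicity. By (F), each feature descending from $Y$ is therefore dependent on $Y$, both marginally and given $\boldsymbol X_v$. So neither $\boldsymbol X_z$ nor a feasible $u(\boldsymbol X)$ contains a descendant. Since $E$ is a function of $u(\boldsymbol X)$ and independent noise, (M) gives

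$$H(Y\mid\boldsymbol X_v,\boldsymbol X_z,E)=H(Y\mid\boldsymbol X_v)=:h\qquad\text{for every feasible }E. \tag{4}$$

Now apply (2) to a mask $S\in\mathcal M$.

**(a)** If $\boldsymbol X_v\subseteq S\subseteq[\boldsymbol X_v,\boldsymbol X_z]$, then $H(Y\mid S)$ and $H(Y\mid S,E)$ both lie between the two entropies in (4). Both equal $h$, so $\hat{\mathcal L}(S)=h$.

**(b)** If $S\subseteq[\boldsymbol X_v,\boldsymbol X_z]$ omits a parent $X_i$, then (F), applied to the edge $X_i\to Y$, and (4) give

$$\hat{\mathcal L}(S)\ge H(Y\mid S)>H(Y\mid S,X_i)\ge h .$$

**(c)** If $S$ contains a spurious feature $X_s^j$, then Condition 1 and Assumption 2 give

$$\hat{\mathcal L}(S)\ge H(Y\mid S)+\lambda I(Y;E_j\mid S)\ge h-\Delta+\lambda\delta C>h .$$

Since $\boldsymbol X_v\in\mathcal M$, the minimizers are exactly the masks in (a). □

*Proof of Corollary 1.* The bound on $\epsilon$ in (3) implies $4\epsilon<\delta C$. The left endpoint of the interval then gives

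$$\lambda\ge\frac{H(Y)+2\epsilon}{\delta C-4\epsilon}>\frac{H(Y)}{\delta C}\ge\frac{\Delta}{\delta C},$$

so Theorem 1 applies. □

### A.2. Fixed Approximation Error

*Proof of Corollary 2.* As above, $4\epsilon<\delta C$ and $\lambda>0$. Put $\eta=(1+2\lambda)\epsilon>0$. After clearing denominators, the interval in (3) says exactly that

$$\min\{\lambda\delta C-H(Y),\ \gamma\}\ge2\eta. \tag{5}$$

Let $J(S)$ be the right side of (2). Each of the two infima in the proof of Lemma 1 now exceeds its Bayes value by an amount in $[0,\epsilon]$. Hence

$$-\lambda\epsilon\le\hat{\mathcal L}(S)-J(S)\le(1+\lambda)\epsilon. \tag{6}$$

A Bayes risk does not increase when variables are added, and is unchanged when they are conditionally independent of $Y$. So (4) and (a) still give $J(\boldsymbol X_v)=h\le H(Y)$.

If $S$ contains a spurious feature, then $J(S)\ge\lambda\delta C\ge h+2\eta$ by (5). If $S$ contains none but omits a parent, then Assumption 3 and (5) give

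$$J(S)\ge H(Y\mid S)=H(Y\mid S\cap\boldsymbol X_v)\ge h+\gamma\ge h+2\eta .$$

The equality is trivial when $S$ avoids $\boldsymbol X_z$. When $Y\perp\boldsymbol X_z$, property (F) shows that $Y$ shares no ancestor with a feature of $\boldsymbol X_z$, counting each node as its own ancestor. Then $\boldsymbol X_z$ and $(\boldsymbol X_v,Y)$ are functions of disjoint sets of independent noise variables, and the equality again follows.

In both cases, (6) yields $\hat{\mathcal L}(S)-\hat{\mathcal L}(\boldsymbol X_v)\ge2\eta-\eta>0$. □
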